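# When Local Causal Discovery Matches Global Discovery: A Voting Rule for Bounded-Degree DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery seeks the parents of a target, and with them its controlled direct effects (CDEs), by exploring a small part of a causal DAG. Because orientations propagate over any distance, exact methods can be forced to explore a constant fraction of the graph. We determine when this cost disappears if a small fraction of the targets may receive a wrong answer. We assume causal sufficiency and maximum degree $d$, and count the nodes whose neighbors and unshielded colliders are queried.

We introduce an orientation rule in which the candidate sources of a chordal region vote on each edge. For any $\gamma\in(0,1/2)$, its errors touch at most $2\gamma n$ of the $n$ nodes, in every DAG. The resulting algorithm, **LocVote**, has two main guarantees. First, suppose the DAG arises from any DAG of degree at most $d$ by deleting each edge independently with probability $\rho$. Then $\mathrm{poly}(d)/(\gamma^2\rho)$ queries per target recover the parents of all but an expected $\mathrm{poly}(d)\gamma n$ of the targets that global discovery identifies. Algorithms that never err can need $2^{\Omega(1/\rho)}$ queries. Second, on every DAG and up to polynomial losses in the parameters, **LocVote** finds almost every orientation found by any local procedure with few errors, or by any global procedure that tolerates a fixed fraction of adversarially wrong query answers. Consequently, almost all compelled arrows of a bounded-degree family can be recovered locally if and only if they can be recovered robustly, and we give a graphical criterion for both.

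## 1 Introduction

A controlled direct effect (Pearl, 2001) measures how a treatment changes an outcome $Y$ while the other direct causes of $Y$ are held fixed. Without hidden confounding, it can be computed once the parents of $Y$ are known. Global methods such as the PC algorithm (Spirtes et al., 2000) look for these parents by learning the whole essential graph.

Loranchet and Assaad (2025) instead grow a neighborhood of $Y$ until the edges at $Y$ are oriented or a stopping criterion applies. Their work shares two expectations with the rest of the local discovery literature. Local exploration should be much cheaper than global discovery, and it should suffer less when assumptions fail far from the target.

Both expectations meet the same obstacle. One unshielded collider can orient arbitrarily distant edges through the rules of Meek (1995). An exact method has to find that collider, and a single mistake about it can change the answer at every node. This raises a basic question: *which conclusions of global discovery really need global information?*

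We answer it for DAGs of bounded degree, when errors are counted over all targets. The starting observation concerns a large balanced binary tree with no collider. None of its edges is oriented in the essential graph. Yet every DAG in its equivalence class directs almost all edges toward the leaves, because the exceptions lie on a single path. Extending this observation to arbitrary DAGs gives the following results.

1. **A new orientation rule.** Its errors touch at most a fraction $2\gamma$ of the nodes of any DAG. It needs no prior, parametric model or degree bound (Theorem 2).
2. **Local discovery matches global discovery on shallow or randomly thinned DAGs.** For fixed degree and accuracy, the exploration per target is linear in the depth of the DAG, or in the inverse of the thinning rate (Theorems 4, 5 and 7). Linear dependence is necessary, and it becomes exponential if no error is allowed (Section 7).
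3. **The remaining advantage of global discovery is fragile.** On every bounded-degree DAG, almost none of the orientations that our algorithm misses can be obtained locally or in an error-tolerant way, at suitably smaller error levels and budgets (Theorem 6). This yields an exact characterization of the families on which local discovery succeeds (Corollary 2).

Section 2 reviews related work and Section 3 fixes the model. Section 4 describes how orientations propagate and introduces the rule. Section 5 presents the algorithm, and Section 6 applies it to CDEs. Section 7 gives lower bounds and Section 8 concludes. Proofs are in Appendix A.

## 2 Related Work

MB-by-MB (Wang et al., 2014), CMB (Gao and Ji, 2015), LDECC (Gupta et al., 2023), LocPC-CDE (Loranchet and Assaad, 2025) and LOAD (Schubert et al., 2026) aim to reproduce the relevant part of the essential graph exactly. Li et al. (2026) pursue the same goal with latent variables and selection bias. The region these methods explore can grow with the graph. We relax exactness to a bound on the fraction of errors, and in return obtain a fixed exploration budget.

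On robustness, Uhler et al. (2013) show that near-violations of faithfulness are common. Harviainen et al. (2026) show that one wrong independence test can prevent exact recovery of an equivalence class, using a collider followed by a long path. Our results show that corridors of this kind are essentially the only obstacle to approximate recovery.

Orienting a chordal graph from a chosen source is a standard tool (Hauser and Bühlmann, 2012; He et al., 2015). Centroids and separators have been used to choose interventions (Greenewald et al., 2019; Choo et al., 2022) and to find the roots of randomly grown trees (Bubeck et al., 2017). Our rule needs neither interventions nor a growth model. The query model is that of local computation algorithms (Rubinfeld et al., 2011). Our counting is inspired by mass transport on trees (Aldous and Lyons, 2007), and the proof of Theorem 5 adapts the finite-energy argument of Burton and Keane (1989).

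## 3 Preliminaries

Let $\mathcal G=(\mathbb V,\mathbb E)$ be a causal DAG on $n$ nodes, and assume causal sufficiency. We write $Pa(Y)$, $Ne(Y)$ and $De(Y)$ for parents, neighbors and descendants, and put $Ne[Y]=Ne(Y)\cup\{Y\}$. A node is its own ancestor and descendant. $NeHood(\mathbb R,h)$ is the set of nodes within distance $h$ of the set $\mathbb R$ in the skeleton.

An *unshielded collider* (UC) is a triple $A\to C\leftarrow B$ with $A,B$ nonadjacent. We then call $C$ a *junction*. A DAG is *perfect* if it has no UC. The skeleton and the UCs determine the Markov equivalence class (MEC) (Verma and Pearl, 1990). An arrow is *compelled* if it belongs to every DAG of the MEC, that is, if it is directed in the essential graph $\mathcal C$. The components formed by the undirected edges of $\mathcal C$ are its *chain components*.

Unless stated otherwise, all DAGs have maximum degree at most $d$, where $d\ge2$. **We write $a\lesssim b$ when $a\le d^{c}\,b$ for an absolute constant $c$.**

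The *report* of a node lists its neighbors and the UCs centered at it. Under faithfulness, a report costs $O(d^2n)+d^{O(d)}$ conditional independence tests. One finds the Markov blankets of the node and of its blanket members, then searches for separating sets of size at most $d$ inside them (Margaritis and Thrun, 1999). All reports together determine the MEC. A *wrong report* is any other list of at most $d$ nodes and of pairs among them.

A *procedure* $\mathcal A$ maps the $n$ reports to a set of arrows, possibly at random. Its output on the true reports of $\mathcal G$ is denoted $\mathcal A(\mathcal G)$. An arrow is *false* if it is not in $\mathbb E$.

**Definition 1 (Reliable, local and tolerant procedures).** A procedure is:

1. **$\varepsilon$-reliable** if, on the true reports of every DAG, it outputs at most $\varepsilon n$ false arrows in expectation;
2. **$q$-local** if it decides whether to output any given arrow after reading at most $q$ reports, chosen adaptively;
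3. **$(\varepsilon,\delta)$-tolerant** if the bound of item 1 holds whenever at most $\delta n$ reports are wrong.

Reliable and tolerant procedures may read every report and use unlimited computation. For example, the procedure that outputs all compelled arrows is $0$-reliable.

## 4 Characterization of Long-Range Orientations

We first isolate the edges whose orientation can depend on distant nodes.

**Definition 2 (Links and cells).** An edge is a *link* if neither endpoint is a junction and both endpoints have the same junctions among their ancestors. A *cell* is a connected component of the graph formed by the non-junctions and the links.

The definition refers to ancestors, but it can be checked locally. Let $\mathcal C(\mathbb R)$ denote the essential graph of the subgraph induced by $NeHood(\mathbb R,4)$.

**Theorem 1 (Only links carry orientations far).** *In any DAG, of any degree, the following hold.*

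1. *Each cell induces a connected perfect DAG. It is therefore chordal and has a unique source.*
2. *Every arrow of $\mathcal C(\mathbb R)$ is compelled in $\mathcal G$. A compelled arrow $X\to Y$ appears in $\mathcal C(\{X,Y\})$ if it is not a link, and in $\mathcal C(\mathbb K)$ if it is a link of the cell $\mathbb K$.*
3. *An edge between $X$ and $Y$ fails to be a link if and only if, in $\mathcal C(\{X,Y\})$, one endpoint is a junction or a directed path through a junction joins the endpoints. In particular, links and cells depend only on the MEC.*

The difficulty is thus confined to large cells, whose source may be far away. Rather than search for the source, we let all candidates vote.

**Definition 3 (Votes and dissenters).** Let $X,Y$ be adjacent in a connected chordal graph $\mathbb K$. A node $T$ *votes for* $X\to Y$ if some induced path of $\mathbb K$ starts at $T$ and ends with $X,Y$, where $T=X$ is allowed. The other nodes are the *dissenters*, and their set is $\mathbb Z(X,Y)$.

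Lemma 3 shows that $T$ votes for $X\to Y$ exactly when every perfect orientation with source $T$ contains this arrow. In a tree, the dissenters are the nodes on the side of $Y$. In a triangle, the third node dissents from both directions. In all cases the dissenters can be listed by a search from $Y$.

**Proposition 1.** *Take the ball of radius 2 around $Y$ in $\mathbb K$, remove $Ne[Y]\setminus\{X\}$, and let $\partial(X,Y)$ be the component of $X$ in what remains. Then $\mathbb Z(X,Y)$ is the component of $Y$ in $\mathbb K\setminus\partial(X,Y)$.*

**Theorem 2 (Voting rule).** *Let $0<\gamma<1/2$. In each cell $\mathbb K$ of a DAG of any degree, orient a link as $X\to Y$ whenever*
$$|\mathbb Z(X,Y)|\le\gamma|\mathbb K|.$$
*No link receives both directions. In every DAG of the MEC, at most $2\gamma n$ nodes are incident to a false arrow.*

The bound holds wherever the true sources are. For a complete binary tree with no UC, the rule orients all but $O(1/\gamma)$ edges, although none is compelled.

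## 5 Local causal discovery

**LocVote** has two parameters: $\gamma\in(0,1/2)$ and an integer $M\ge1$. Throughout, we put $k=\gamma M$. The algorithm treats an edge between $X$ and $Y$ as follows.

> **Algorithm LocVote$(\gamma,M)$**
>
> 1. If the edge is directed in $\mathcal C(\{X,Y\})$, output that arrow and stop. If it is not a link, stop.
> 2. Explore its cell $\mathbb K$ until it is exhausted or $M+1$ nodes are found. If $|\mathbb K|\le M$ and the edge is directed in $\mathcal C(\mathbb K)$, output that arrow and stop.
> 3. Let $m=\min(|\mathbb K|,M)$. Explore $\mathbb Z(X,Y)$ until it is exhausted or more than $\gamma m$ nodes are found. Output $X\to Y$ if $|\mathbb Z(X,Y)|\le\gamma m$. Do the same for $Y\to X$.

The following conventions define the algorithm on wrong reports too. Two nodes are adjacent if each lists the other. If no DAG fits the reported skeleton and UCs of a region, its essential graph is taken to be undirected. Links are found by item 3 of Theorem 1, and cells and dissenters are explored in the graph of links, using Proposition 1. We write $\mathrm{LV}(\mathcal G)$ for the output on true reports.

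**Theorem 3 (Cost, errors and stability).** *LocVote reads $\lesssim M$ reports per edge. On true reports, at most $2\gamma n$ nodes are incident to a false arrow. Any $b$ wrong reports change the output by $\lesssim Mb$ arrows.*

We now compare **LocVote** with global procedures. Call a node *heavy* if it lies in a cell and has more than $k$ descendants in that cell. Let $H_k(\mathcal G)$ be the number of heavy nodes.

**Theorem 4 (Comparison with global discovery).** *For every DAG $\mathcal G$ and every $\varepsilon$-reliable procedure $\mathcal A$,*
$$\mathrm E\,|\mathcal A(\mathcal G)\setminus \mathrm{LV}(\mathcal G)|\ \lesssim\ \frac{\varepsilon}{\gamma}\,n+H_k(\mathcal G).$$
*In particular, LocVote misses $\lesssim H_k(\mathcal G)$ compelled arrows.*

Heavy nodes can be numerous only when they form long corridors. Say that a DAG has *depth* $\ell$ if its directed paths have at most $\ell$ nodes. Say that a random DAG is *$\rho$-thinned* if it arises from a fixed DAG of degree at most $d$ by deleting edges independently, each with probability at least $\rho>0$. The fixed DAG, including its causal order, is arbitrary.

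**Theorem 5 (Heavy nodes are rare).** *A DAG of depth $\ell$ has $H_k\le\ell n/k$. A $\rho$-thinned DAG has $\mathrm E\,H_k\lesssim n/(\rho k)$.*

With $M\ge\ell/\gamma^2$ or $M\ge1/(\rho\gamma^2)$, respectively, no $\gamma^2$-reliable procedure therefore improves on **LocVote** by more than $d^{O(1)}\gamma n$ arrows in expectation.

On other DAGs, global discovery can do much better. The next theorem shows that neither a local nor a tolerant procedure can share this advantage.

**Theorem 6 (Optimality on every DAG).** *Let $M\ge\gamma^{-3}$, and let $\mathcal G$ be any DAG of degree at most $d$.*

1. *If $\mathcal A$ is $\varepsilon$-reliable and $q$-local, and $M\ge4d^2q/\gamma^2$, then*
$$\mathrm E\,|\mathcal A(\mathcal G)\setminus \mathrm{LV}(\mathcal G)|\lesssim(\gamma+\varepsilon/\gamma)\,n.$$
2. *If $\mathcal A$ is $(\varepsilon,\delta)$-tolerant, $\delta n\ge2(d+1)^2$ and $M\ge\gamma/\delta$, then*
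$$\mathrm E\,|\mathcal A(\mathcal G)\setminus \mathrm{LV}(\mathcal G)|\lesssim(\gamma+\varepsilon/\gamma^3)\,n.$$

The procedure $\mathcal A$ may be designed for this particular $\mathcal G$, provided that it keeps its error guarantee on the other DAGs. In this approximate sense, the compelled arrows of small regions and the voting rule together are complete for local discovery.

**Corollary 1 (Tolerance implies locality).** *Let $2(d+1)^2/n\le\delta\le\varepsilon<1/16$, $\gamma=\varepsilon^{1/4}$ and $M=\lceil\gamma/\delta\rceil$. Then LocVote reads $\lesssim1/\delta$ reports per edge. With up to $\delta n$ wrong reports, it outputs $\lesssim\varepsilon^{1/4}n$ false arrows. It also misses, in expectation, $\lesssim\varepsilon^{1/4}n$ of the arrows that any given $(\varepsilon,\delta)$-tolerant procedure outputs on the true reports.*

Say that a procedure *$\eta$-recovers* a family of DAGs if, on the true reports of each member, it misses at most $\eta n$ compelled arrows in expectation.

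**Corollary 2 (Characterization).** *For a family of DAGs of degree at most $d$, the following are equivalent.*

1. *For every $\eta>0$ there is a $q$ such that an $\eta$-reliable $q$-local procedure $\eta$-recovers the family.*
2. *For every $\eta>0$ there is a $\delta>0$ such that an $(\eta,\delta)$-tolerant procedure $\eta$-recovers the family.*
3. *The number of compelled links with more than $j$ dissenters, divided by $n$, tends to $0$ uniformly over the family as $j\to\infty$.*

## 6 Local causal discovery for identifying CDE

Under positivity, the CDE of a parent $X$ on $Y$ equals $E(Y\mid x,pa_{Y\setminus X})-E(Y\mid x',pa_{Y\setminus X})$, and the CDE of a non-parent is zero. Following the criterion used by Loranchet and Assaad (2025), which they credit to Flanagan, we call a target *identifiable* if all edges at it are compelled.

**LocVote-CDE** runs **LocVote** on the edges at $Y$. If each receives exactly one direction, it returns the resulting parent set. Otherwise it abstains.

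**Theorem 7.** *Assume causal sufficiency and degree at most $d$. LocVote-CDE reads $\lesssim M$ reports per target, and $b$ wrong reports change its answer at $\lesssim Mb$ targets. On true reports:*

1. *It returns a wrong parent set for at most $2\gamma n$ targets.*
2. *If the DAG has depth $\ell$ and $M\ge\ell/\gamma^2$, it returns $Pa(Y)$ for all but $\lesssim\gamma n$ identifiable targets. The same holds in expectation if the DAG is $\rho$-thinned and $M\ge1/(\rho\gamma^2)$.*
3. *The bounds of Theorems 4 and 6, under their hypotheses, also hold for the number of targets at which $\mathcal A$ orients every edge and LocVote-CDE does not return the same parent set.*

For fixed $d$, $\gamma$ and $\rho$, a target in a thinned DAG thus costs a constant number of reports. Under faithfulness, this is $O(n)$ independence tests.

## 7 Lower bounds

Both examples have $d=3$. The first shows that allowing errors gives an exponential saving.

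Take the complete binary tree of height $h\ge2$, with $n=2^{h+1}-1$ nodes. For a node $T$ whose two children are leaves, let $\mathcal G_T$ direct these leaves into $T$ and every other edge away from $T$. It has depth $2h+1$.

**Proposition 2 (Exactness is expensive).** *Delete each edge of $\mathcal G_T$ independently with probability $\rho\in[0,1/h]$. The result has at least $(n-1)/32$ compelled arrows in expectation. For every $0$-reliable $q$-local procedure, there is a $T$ for which it outputs at most $8q$ arrows in expectation.*

Recovering half of the compelled arrows without error thus takes $\Omega(n)$ reports per edge. This is exponential in the depth, and exponential in $1/\rho$ when $\rho=1/h$.

The second example is a single corridor.

**Proposition 3 (Corridors are expensive).** *Let $n\ge\gamma^{-3}+4$, and let $\mathcal G$ consist of $A\to C\leftarrow B$ and $C\to V_1\to\dots\to V_{n-3}$. All its arrows are compelled. An $\varepsilon$-reliable $q$-local procedure with $q\le\gamma^2(n-4)/36$ outputs $O(\gamma+\varepsilon/\gamma)\,n$ arrows on it in expectation.*

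This DAG has depth $n-1$, and it survives thinning at rate $\rho=1/n$ with probability at least $1/e$. Hence, at small fixed error levels, the linear dependence on $\ell$ and on $1/\rho$ cannot be improved.

## 8 Conclusion

Long-range propagation of orientations takes place only inside cells, and a vote can replace most of it. For bounded-degree DAGs, what remains lies in long corridors. A light random thinning destroys these corridors, and neither local nor tolerant procedures can orient more than a small part of them.

Our guarantees count errors over all targets. They apply to a uniformly chosen target or to a screen of all targets, but they do not certify an arrow obtained by voting at one prespecified target. The optimality statements lose polynomial factors, which we have not optimized. Tolerance refers to adversarial errors, including spurious edges, and we do not analyze sampling error. Extending the voting rule to ancestral graphs, and so removing causal sufficiency, is left open.

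## Appendix A. Proofs

### A.1 Known results and perfect DAGs

Fix a topological order, and let $p(V)$ be the last parent of $V$. We use three published results.

**(R1)** (Andersson et al., 1997; Hauser and Bühlmann, 2012.) Chain components are chordal, and all nodes of a chain component have the same parents in $\mathcal C$. The DAGs of the MEC are obtained by giving each chain component an arbitrary perfect orientation.

**(R2)** (Tarjan and Yannakakis, 1984.) A perfect DAG has a chordal skeleton. In a chordal graph, any ordering of a clique is the beginning of an ordering of all nodes in which the earlier neighbors of each node form a clique. Such an ordering defines a perfect orientation.

**(R3)** (Chickering, 1995, the algorithm for labeling compelled edges.) Let $Co(V)$ be the set of parents of $V$ in $\mathcal C$. If $V$ has a parent in $\mathcal G$, then
$$Co(V)=\begin{cases}Co(p(V))&\text{if } Co(p(V))\subseteq Pa(V)\subseteq Pa(p(V))\cup\{p(V)\},\\ Pa(V)&\text{otherwise.}\end{cases}$$

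**Lemma 1.** *In a connected perfect DAG:*

1. *An induced path whose first edge points forward is directed, and the source is unique.*
2. *The arrows $p(V)\to V$ form a spanning tree with the same ancestor relation as the DAG.*
3. *A node outside $De(W)$ that is adjacent to $De(W)$ is a parent of $W$.*

*Proof.* A first backward edge on the path would create a UC. A shortest path between two sources would then be directed both ways. This proves item 1.

The parents of $V$ form a clique, so each parent $U$ equals $p(V)$ or is a parent of $p(V)$. By iteration, $U=p^i(V)$ for some $i\ge1$, and $U$ is a parent of $p^j(V)$ for all $0\le j<i$. This proves item 2. A node as in item 3 is a parent of some $V\in De(W)$ and lies above $W$ in the tree, so the same statement proves item 3. ∎

### A.2 Proof of Theorem 1

The nodes of a cell are non-junctions with the same junction ancestors. Hence every edge between them is a link, and they induce a perfect DAG. Item 1 follows from (R2) and Lemma 1.

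Call a cell *free* if its source has no parent in $\mathcal G$.

**Lemma 2.** *Let $\mathbb K$ be a cell with source $S$.*

1. *If $W\notin\mathbb K$ is a parent of $V\in\mathbb K$, then $W$ is a parent of every ancestor of $V$ in $\mathbb K$. In particular, $p(V)\in\mathbb K$ for $V\ne S$.*
2. *If $S$ has a parent, then $p(S)$ is a junction.*
3. *Give $\mathbb K$ another perfect orientation, in which every node with a parent outside $\mathbb K$ keeps its parents. The result is a DAG Markov equivalent to $\mathcal G$. For a free cell, every perfect orientation is allowed.*

*Moreover, every chain component without a parent in $\mathcal C$ lies in a free cell.*

*Proof.* Consider a directed path between two nodes of $\mathbb K$. The set of junction ancestors can only grow along it, so it is constant. No node of the path is a junction, since it would be an ancestor of the first node. Thus the path stays in $\mathbb K$.

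For item 1, let $U\in\mathbb K$ be a parent of $V$. Since $V$ is not a junction, $U$ and $W$ are adjacent. The preceding paragraph excludes $U\to W$, so $W\to U$. Now iterate.

A non-junction with parents has the same junction ancestors as its last parent, because its parents form a clique. The edge $p(S)\to S$ is not a link, so item 2 follows.

In item 3, a directed cycle would have to leave and re-enter $\mathbb K$ along unchanged arrows, which is impossible. Nodes outside $\mathbb K$ keep their parents, and the parents of each node of $\mathbb K$ still form a clique. So the UCs are unchanged. By item 1, no node of a free cell has an outside parent.

Finally, a chain component without a parent contains all its ancestors and no junction. Its edges are therefore links, and it contains a node without parents. ∎

*Proof of items 2 and 3 of Theorem 1.* Markov equivalent DAGs have Markov equivalent induced subgraphs. Hence every arrow of $\mathcal C(\mathbb R)$ is compelled in $\mathcal G$.

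From a node $V$, follow $V,p(V),p^2(V),\dots$ up to the first node $U$ that has no parent or violates $Pa(U)\subseteq Pa(p(U))\cup\{p(U)\}$. Call these nodes, together with their parents, the *support* of $V$. By (R3), $Co(V)$ is unchanged in any induced subgraph containing the support. There are three cases to consider.

- Let $C$ be a junction with nonadjacent parents $A,B$. If a node has parents $A,B$ and the sequence continues, then the next node is neither $A$ nor $B$, so it also has both as parents. The support of $C$ thus lies in $NeHood(\{C\},3)$.
- From a child of $C$, the sequence consists of children of $C$ until it stops or reaches $C$. This support also lies in $NeHood(\{C\},3)$.
- From a node of a cell $\mathbb K$, the sequence runs to the source and then, if it continues, to a junction adjacent to $\mathbb K$ (Lemma 2). This support lies in $NeHood(\mathbb K,4)$.

This proves item 2 for links and for edges with a junction as an endpoint.

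Now let $X\to Y$ join two non-junctions without being a link. Choose a shortest directed path $C=W_0\to\dots\to W_j=Y$ that starts at a junction which is not an ancestor of $X$. The path is induced and contains no ancestor of $X$. By minimality, $W_1,\dots,W_j$ are not junctions. So $X\to W_i$ implies $X\to W_{i-1}$ for $i\ge1$, and all $W_i$ are children of $X$.

By (R1), an undirected edge of $\mathcal C$ cannot join a junction to a non-junction. Thus $X\to C$ and $C\to W_1$ are compelled. By the bounds on supports, both appear in $\mathcal C(\{X,Y\})$. The rest of the path is directed there because it has no UC, and $X\to Y$ follows by acyclicity. This completes item 2 and gives one direction of item 3.

Conversely, a junction of an induced subgraph is a junction of $\mathcal G$. If it is interior to a directed path between the endpoints, it is an ancestor of exactly one of them. ∎

### A.3 Proofs of Proposition 1 and Theorem 2

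In this subsection, neighborhoods are taken in the connected chordal graph $\mathbb K$.

*Proof of Proposition 1.* The voters for $X\to Y$ form the component $\mathbb B$ of $X$ in $\mathbb K\setminus(Ne[Y]\setminus\{X\})$. Indeed, an induced path ending with $X,Y$ avoids $Ne[Y]$ before $X$, and a shortest path to $X$ in $\mathbb B$ extends to such a path. Every other component is adjacent to $Ne[Y]\setminus\{X\}$. Therefore:

$$\mathbb Z(X,Y)\text{ is connected, contains }Y,\text{ and its nodes adjacent to }\mathbb B\text{ lie in }Ne[Y].\tag{1}$$

Since $\partial(X,Y)\subseteq\mathbb B$, it remains to show that any $U\in\mathbb B$ adjacent to a dissenter $Q$ lies in $\partial(X,Y)$. If $Q=Y$, then $U=X$. Otherwise $Q$ is adjacent to both ends of an induced path $U,\dots,X,Y$. By chordality it is adjacent to every node of that path. The path thus stays within distance 2 of $Y$, and $U\in\partial(X,Y)$. ∎

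**Lemma 3.** *Take a perfect orientation of $\mathbb K$ with source $T$. If $T$ votes for $X\to Y$, the orientation contains $X\to Y$. If $T$ dissents, there is a perfect orientation with source $T$ that contains $Y\to X$. When $T\notin Ne[Y]$, it can be chosen so that all nodes in the component of $T$ in $\mathbb K\setminus Ne[Y]$ keep their parents.*

*Proof.* The first claim follows from Lemma 1. Suppose that $T$ dissents. If $T\in Ne[Y]$, put $\mathbb W=\emptyset$ and $\mathbb Q=\{T,Y\}$. Otherwise let $\mathbb W$ be the stated component, and let $\mathbb Q$ consist of $Y$ and the outside neighbors of $\mathbb W$.

The set $\mathbb Q$ is a clique, since two nonadjacent neighbors of $\mathbb W$ would lie on a chordless cycle through $\mathbb W$ and $Y$. Also $X\notin\mathbb Q$, since $T$ dissents.

Keep the orientation on $\mathbb W\cup\mathbb Q$. By (R2), extend the order of $\mathbb Q$ to $\mathbb K\setminus\mathbb W$, and place the remaining nodes after $\mathbb W\cup\mathbb Q$ in that order. They have no neighbor in $\mathbb W$, so the result is perfect. It has source $T$, preserves the parents on $\mathbb W$, and puts $Y$ before $X$. ∎

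**Lemma 4.** *If $\mathbb K$ has degree at most $d$ and $T\in\mathbb K$, there is a random perfect orientation of $\mathbb K$ such that $\Pr(Y\to X)\ge1/d$ whenever $T\in\mathbb Z(X,Y)$.*

*Proof.* Orient $\mathbb K$ perfectly with source $T$, and give $T$ two new nonadjacent parents. The MEC of this DAG corresponds exactly to the perfect orientations of $\mathbb K$ with source $T$.

Only the two new nodes lack parents, so every chain component inside $\mathbb K$ has a parent. By (R1), it has at most $d$ nodes. Choose a uniform source in each component and orient the component perfectly. If $T\in\mathbb Z(X,Y)$, then by Lemma 3 either $Y\to X$ is compelled or the edge is undirected. In the latter case, $Y\to X$ occurs whenever $Y$ is the chosen source. ∎

*Proof of Theorem 2.* By Lemma 3, no node votes for both directions of an edge. As $\gamma<1/2$, at most one direction is selected.

Fix any DAG of the MEC and a cell $\mathbb K$. Suppose the rule selects $X\to Y$ while the DAG has $Y\to X$. For every voter $T$, the induced path $Y,X,\dots,T$ is directed. Hence $X$ has at least $(1-\gamma)|\mathbb K|$ descendants in $\mathbb K$.

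Any two nodes with that many descendants share a descendant. By Lemma 1, all such nodes lie on one path from the root of the tree. The lowest of them has at most $\gamma|\mathbb K|+1$ ancestors in $\mathbb K$, and these include both endpoints of every false arrow in $\mathbb K$. If any arrow of $\mathbb K$ is selected, then $\gamma|\mathbb K|\ge1$. So at most $2\gamma|\mathbb K|$ nodes of $\mathbb K$ are incident to false arrows. Sum over the cells. ∎

### A.4 Proof of Theorem 3

A link test reads $\lesssim1$ reports, and each search visits at most $M+1$ nodes. This gives the cost. On true reports, Steps 1 and 2 output only compelled arrows, and Step 3 outputs only arrows selected in Theorem 2. This gives the error bound.

For stability, compare the run on true reports with a run on $b$ wrong ones. Call a node *dirty* if it is within distance 8 in $\mathcal G$ of a wrong report, and *clean* otherwise. There are $\lesssim b$ dirty nodes. Up to distance 7 from a clean node $Y$, both runs see the same neighbors and UCs. They therefore agree on Step 1 at $Y$, on the links at $Y$, and on every $\partial(X,Y)$.

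Call $Y$ *exceptional* if one of the following holds in either run:

- (a) $Y$ is dirty.
- (b) Its cell has at most $M$ nodes and contains a dirty node.
- (c) Its cell has more than $M$ nodes, and some $\mathbb Z(X,Y)$ has at most $k$ nodes and contains a dirty node.

Cases (a) and (b) cover $\lesssim Mb$ nodes. For (c), fix a dirty node in a cell with more than $M$ nodes, and a connected set of $M+1$ nodes of the cell containing it. If $\mathbb Z(X,Y)$ contains the dirty node and has at most $k$ nodes, the connected set must leave it, and so meets $\partial(X,Y)$. Then $Y$ is within two links of the set. This leaves $\lesssim M$ choices of $Y$ per dirty node.

Suppose that $Y$ is not exceptional. If its cell has at most $M$ nodes in one run, the cell is clean. It is then the same in both runs, and Steps 2 and 3 agree. Otherwise $m=M$ in both runs. If $\mathbb Z(X,Y)$ has at most $k$ nodes in one run, it is clean and is thus the same in both. In all cases the runs output the same arrows into $Y$. Each exceptional node accounts for at most $2d$ differing arrows. ∎

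### A.5 Proof of Theorem 4

For a link, write $\mathbb K$ for its cell, $S$ for the source of the cell, and $\mathbb Z=\mathbb Z(X,Y)$. Define five sets of arrows $X\to Y$ of $\mathcal G$:

- $\mathbb F_1$: arrows inside a chain component that has a parent;
- $\mathbb F_2$: links of free cells with $|\mathbb Z|>\gamma|\mathbb K|$;
- $\mathbb F_3$: links of free cells with $S\in\mathbb Z$;
- $\mathbb F_4$: links with $S\notin\mathbb Z$ and $|\mathbb Z|>k$;
- $\mathbb F_5$: links with $|\mathbb K|>M$ and $Y$ within distance 3 of $S$ in $\mathcal G$.

**Lemma 5.** *Every compelled link with $|\mathbb K|>M$ and $|\mathbb Z|>k$ lies in $\mathbb F_4\cup\mathbb F_5$. Every arrow of $\mathbb E\setminus\mathrm{LV}(\mathcal G)$ lies in $\mathbb F_1\cup\dots\cup\mathbb F_5$. For every arrow of $\mathbb F_4$, the set $Ne[Y]\cap\mathbb K$ contains a heavy node.*

*Proof.* Suppose that $S\in\mathbb Z$ and that $Y$ is at distance more than 3 from $S$. By Lemma 2, the nodes of $\mathbb K$ with an outside parent, if any, form a connected set that contains $S$ and lies within distance 2 of it. They thus belong to the component of $S$ in $\mathbb K\setminus Ne[Y]$. Lemmas 3 and 2 then give an equivalent DAG containing $Y\to X$. This proves the first claim.

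By Theorem 1, a compelled arrow is missed only if it is a link with $|\mathbb K|>M$ and $|\mathbb Z|>k$. By Lemma 2, an arrow that is neither compelled nor in $\mathbb F_1$ is a link of a free cell, and it reaches Step 3. If it is missed, it lies in $\mathbb F_2$ when $|\mathbb K|\le M$, and in $\mathbb F_3\cup\mathbb F_4$ otherwise.

For an arrow of $\mathbb F_4$, statement (1) shows that $\mathbb Z$ induces a connected perfect DAG. Its source $A$ is an ancestor of all of $\mathbb Z$, so $A$ is heavy. Since $A\ne S$, it has a parent in $\mathbb K\setminus\mathbb Z$. By (1), $A\in Ne[Y]$. ∎

Suppose that a random DAG in the MEC of $\mathcal G$ omits each arrow of a set $\mathbb F$ with probability at least $\pi$. It has the same reports as $\mathcal G$, so averaging the reliability bound gives
$$\mathrm E\,|\mathcal A(\mathcal G)\cap\mathbb F|\le\varepsilon n/\pi.$$
We apply this four times.

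- For arrows outside $\mathbb E$, take $\mathcal G$ itself, so that $\pi=1$.
- For $\mathbb F_1$, choose a uniform source in each chain component that has a parent. These components have at most $d$ nodes, so $\pi=1/d$.
- For $\mathbb F_2$, apply Lemma 4 in each free cell with $T$ uniform, so that $\pi=\gamma/d$.
- For $\mathbb F_3$, apply Lemma 4 in each free cell with $T=S$, so that $\pi=1/d$.

Together with Lemma 5, this yields
$$\mathrm E\,|\mathcal A(\mathcal G)\setminus\mathrm{LV}(\mathcal G)|\lesssim\varepsilon n/\gamma+\mathrm E\,|\mathcal A(\mathcal G)\cap\mathbb F_4|+|\mathbb F_5|.\tag{2}$$

Lemma 5 also gives $|\mathbb F_4|\lesssim H_k$. There are at most $n/M$ cells with more than $M$ nodes, and their sources are heavy. Hence
$$|\mathbb F_5|\lesssim\min(H_k,\ n/M),\tag{3}$$
and the theorem follows. ∎

### A.6 Proof of Theorem 5

Use the tree of Lemma 1 in each cell. Heavy nodes with no heavy child have disjoint subtrees, so there are at most $n/k$ of them. Every heavy node lies on the tree path from a source to one of these nodes. That path is directed, which proves the first bound.

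For the second, let $\mathcal G$ be thinned from $\mathcal G_0$, and use a topological order of $\mathcal G_0$ throughout. We may assume $k\ge2d$, as the bound is otherwise trivial. Call a cell *big* if it has at least $k/(4d^2)$ nodes. Let $\mathcal E_W$ be the event that the source of some big cell is within distance 3 of $W$ in $\mathcal G_0$. Any DAG has at most $4d^2n/k$ big cells, so
$$\sum_W\Pr(\mathcal E_W)\lesssim n/k.$$

Suppose that $W$ is heavy. If it has no parent, then $\mathcal E_W$ holds. If it has exactly one parent, let $e$ be the edge from that parent. If it has several, they form a clique, and we let $e$ be an edge between two of them. We claim that $\mathcal G-e$ satisfies $\mathcal E_W$.

Consider the subtree below $W$ in its cell. Its nodes other than $W$ keep their parents in $\mathcal G-e$. Those that become junctions are common children of the endpoints of $e$, so there are at most $d$ of them. Removing them leaves at most $d^2+1$ subtrees, one of which has at least $(k-d)/(d^2+1)\ge k/(4d^2)$ nodes.

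The edges of this subtree join non-junctions to their last parents, so they are links of $\mathcal G-e$. Its root is either $W$, which then has no parent left, or a node whose last parent is a junction. By Lemma 2, the root is the source of its cell. It is also within distance 3 of $W$ in $\mathcal G_0$. This proves the claim.

Whether $\mathcal G-e$ satisfies $\mathcal E_W$ is independent of the presence of $e$. Therefore
$$\Pr(\mathcal G-e\text{ satisfies }\mathcal E_W)\le\Pr(\mathcal E_W)/\rho.$$
At most $d^2$ edges of $\mathcal G_0$ can play the role of $e$ for a given $W$. Thus $\Pr(W\text{ is heavy})\le(1+d^2/\rho)\Pr(\mathcal E_W)$, and summing over $W$ finishes the proof. ∎

### A.7 Proof of Theorem 6

Tolerant procedures are reliable, and $n/M\le\gamma n$. By (2) and (3), it suffices to prove
$$\mathrm E\,|\mathcal A(\mathcal G)\cap\mathbb F_4|\lesssim\begin{cases}(\gamma+\varepsilon)\,n&\text{in item 1},\\(\gamma+\varepsilon/\gamma^3)\,n&\text{in item 2.}\end{cases}\tag{4}$$
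We cut the corridors into pieces that can be reversed while changing few reports. Put $L=\lceil\gamma^2M\rceil$, so that $1/\gamma\le L\le2\gamma k$.

**Step 1: segments.** The heavy nodes form a forest with at most $n/k$ leaves. Detach the children of each node that has two or more heavy children. This splits the forest into at most $2n/k$ downward paths, which we call *spines*.

Fix an offset $r\in\{0,\dots,L-1\}$. On each spine, mark the nodes whose position is congruent to $r$ modulo $L$. Two consecutive marks $W,W'$ on a spine of a cell $\mathbb K$, with $W$ above $W'$, define the *segment* $\mathbb K\cap De(W)\setminus De(W')$. It consists of $L$ spine nodes and the subtrees of their non-heavy children. Segments are therefore disjoint, and there are at most $n/L$ of them.

Call a segment *good* if it has at most $k$ nodes. At most $n/k$ segments are not good, and each spine has at most $2L$ nodes outside segments. Hence at most $5Ln/k\le10\gamma n$ heavy nodes lie outside good segments.

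**Step 2: pieces.** The *frame* of a good segment is
$$\Sigma=\{W,W'\}\cup Pa(W)\cup Pa(W').$$
Its *pieces* are the connected components of the segment after $\Sigma$ is removed.

Let $\mathbb P$ be a piece. By item 3 of Lemma 1, $\mathbb P$ has no neighbor in $\mathbb K\cap De(W')$, and its neighbors in $\mathbb K\setminus De(W)$ are parents of $W$. By Lemma 2, its parents outside $\mathbb K$ are also parents of $W$. Thus:

$$\text{all neighbors of }\mathbb P\text{ in }\mathbb K,\text{ and all parents of nodes of }\mathbb P,\text{ lie in }\mathbb P\cup\Sigma.\tag{5}$$

Call the nodes of $\mathbb P$ adjacent to $\Sigma$ its *ports*. Every piece has a port, since $\mathbb K$ is connected, and a segment has at most $2d(d+1)$ ports in total. So there are $\lesssim n/L$ pieces. Give each piece a random perfect orientation by applying Lemma 4 with $T$ a uniformly chosen port.

**Step 3: most arrows of $\mathbb F_4$ are reversed with probability $\gtrsim1$.** For $X\to Y$ in $\mathbb F_4$, let $A\in Ne[Y]\cap\mathbb K$ be the heavy node given by Lemma 5. Call the arrow *covered* if $A$ lies in a good segment whose frame contains none of $A,Y,X$. For each $r$, the number of uncovered arrows is $\lesssim\gamma n+n/L\lesssim\gamma n$.

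For a covered arrow, (5) puts $A$, $Y$ and $X$ in one piece $\mathbb P$. The set $\mathbb Z(X,Y)$ is connected, contains $Y$, and has more than $k\ge|\mathbb P|$ nodes. It must leave $\mathbb P$, so it contains a port. Induced paths of $\mathbb P$ are induced in $\mathbb K$, so this port is also a dissenter within $\mathbb P$. By Lemma 4, the arrow is reversed with probability at least $1/(2d^2(d+1))$.

**Step 4: the alternative DAG.** Given any collection of pieces, let $\mathbb I$ be the union of their frames. Form $\mathcal G'$ by deleting all edges at $\mathbb I$ and giving the remaining edges of each chosen piece their random orientation.

After the deletion, (5) shows that each chosen piece contains all parents of its nodes. Its old and new orientations are both perfect. Hence $\mathcal G'$ is a DAG of degree at most $d$, and the reorientation changes no report. The reports of $\mathcal G$ and $\mathcal G'$ thus agree outside $NeHood(\mathbb I,1)$. Each covered arrow in a chosen piece is false in $\mathcal G'$ with probability $\gtrsim1$.

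**Step 5: local procedures.** Choose $r$ uniformly and use all pieces. A node of $NeHood(\mathbb I,1)$ is within distance 2 of a mark, and each heavy node is marked for exactly one offset. So any given node lies in $NeHood(\mathbb I,1)$ with probability at most $(d^2+1)/L$.

Fix the internal randomness of $\mathcal A$ and an arrow of $\mathcal A(\mathcal G)\cap\mathbb F_4$. The reports read for this arrow avoid $NeHood(\mathbb I,1)$ with probability at least $1-q(d^2+1)/L\ge1/2$. This event depends only on $r$, and when it occurs the arrow is also output on $\mathcal G'$. If the arrow is covered as well, it is false in $\mathcal G'$ with conditional probability $\gtrsim1$.

Reliability on $\mathcal G'$ bounds the expected number of such false outputs by $\varepsilon n$. Adding back the uncovered arrows gives $\tfrac12\mathrm E|\mathcal A(\mathcal G)\cap\mathbb F_4|\lesssim\varepsilon n+\gamma n$.

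**Step 6: tolerant procedures.** Take $r=0$, and let $J\lesssim n/L$ be the number of pieces. Each chosen piece changes at most $c=2(d+1)^2$ reports. Choose uniformly a collection of $\min(J,\lfloor\delta n/c\rfloor)$ pieces. Since $\delta n\ge c$, each piece is chosen with probability $\gtrsim\min(1,\delta L)\ge\gamma^3$.

The true reports of $\mathcal G$ are now reports for $\mathcal G'$ with at most $\delta n$ errors. By tolerance, $\mathcal A(\mathcal G)$ contains at most $\varepsilon n$ arrows that are false in $\mathcal G'$, in expectation. Each covered arrow is false there with probability $\gtrsim\gamma^3$. This proves the second case of (4). ∎

### A.8 Proofs of Corollaries 1 and 2 and Theorem 7

*Corollary 1.* We have $M\ge\gamma/\varepsilon=\gamma^{-3}$ and $M\delta\le2\gamma$. Apply item 2 of Theorem 6 on the true reports. By Theorem 3, the output there has $\lesssim\gamma n$ false arrows, and the wrong reports change $\lesssim M\delta n\lesssim\gamma n$ arrows. ∎

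*Corollary 2.* Assume item 3 and fix $\eta>0$. Choose $j\ge1$ so that every member has at most $\eta n$ compelled links with more than $j$ dissenters. Take $M=\lceil j/\gamma\rceil$ and $\delta=\gamma/M$. By Theorem 1, **LocVote** misses no other compelled arrow. By Theorem 3, it is local, and it is $(\eta,\delta)$-tolerant when $\gamma$ is small enough in terms of $\eta$ and $d$. This gives items 1 and 2.

Conversely, assume item 1 or item 2. Fix $\gamma\in(0,1/2)$, and take the procedure for $\eta=\gamma^4$. Choose $M$ large enough for Theorem 6, with $M\ge2(d+1)^2/\delta$ in the tolerant case. If $n\le M$, no link has more than $M$ dissenters.

If $n>M$, Lemma 5 places the compelled links with more than $M$ dissenters in $\mathbb F_4\cup\mathbb F_5$. In expectation, the procedure misses at most $\eta n$ of them and, by (3) and (4), outputs $\lesssim\gamma n$ of them. So there are $\lesssim\gamma n$ such links. As $\gamma$ is arbitrary, item 3 holds. ∎

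*Theorem 7.* The cost and stability follow from Theorem 3, since $b$ wrong reports change the neighbors of at most $(d+1)b$ nodes. On true reports, a wrong parent set requires a false arrow at the target, which gives item 1.

On true reports, no edge receives both directions. So if $\mathcal A$ orients every edge at $Y$ and all these arrows lie in $\mathrm{LV}(\mathcal G)$, the two parent sets agree. Each missed arrow affects two targets, which gives item 3. Item 2 follows by letting $\mathcal A$ output the compelled arrows and applying Theorems 4 and 5. ∎

### A.9 Proofs of Propositions 2 and 3

*Proposition 2.* An arrow is present and compelled if the UC at $T$ and the path from $T$ through that arrow survive. This involves at most $2h+1$ edges, so it has probability at least $(1-1/h)^{2h+1}\ge1/32$.

Choose $T$ uniformly among its $2^{h-1}$ possible values, independently of the thinned skeleton. Consider the reports of this skeleton with no UC. On them, a $0$-reliable procedure almost surely outputs nothing, because each edge of a forest takes both directions among its perfect orientations.

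The actual reports differ from these only at $T$. An arrow can thus be output only if its run on the UC-free reports reads $T$, which has probability at most $q/2^{h-1}$. Only the $2(n-1)$ ordered pairs of tree neighbors can be output. The expected output size is therefore at most $8q$ on average over $T$, and hence for some $T$. ∎

*Proposition 3.* The UC compels every arrow. Take $M=n-4$, so that the cell $\{V_1,\dots,V_{n-3}\}$ has more than $M$ nodes. Step 1 of **LocVote** outputs $O(1)$ arrows near $C$. Step 3 outputs at most $k$ arrows at each end of the path. Hence $|\mathrm{LV}(\mathcal G)|=O(\gamma n)$, and item 1 of Theorem 6 with $d=3$ gives the claim. ∎
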